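# NECESSITY OF THE RADIUS LIPSCHITZ CONDITION AND UPPER BOUNDS FOR THE CONVERGENCE BALL OF THE KING-WERNER METHOD IN ONE COMPLEX VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A converse of the convergence ball theorem of Ye, Li and Hou is proved for holomorphic functions of one complex variable. If the King-Werner method converges to a simple zero from every point of a ball of radius $R$ about that zero, then the second derivative satisfies the radius Lipschitz condition with $L$-average on the whole ball, with $L$ depending only on $R$. Consequently $R\le C/\gamma$, where $\gamma$ is Smale's invariant and $C$ is an absolute constant. The best constant in the corresponding bound for the $k$-th derivative tends to $1$ as $k\to\infty$. The converse fails in every other nonzero real or complex Banach space.

## 1. INTRODUCTION

Let $f$ be a differentiable operator between Banach spaces, and let $x^*$ be a zero of $f$ at which $f'$ is invertible. The method of King [5] and Werner [11] approximates $x^*$, starting from $y_0=x_0$, by

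$$
(1.1)\qquad
\begin{aligned}
x_{n+1}&=x_n-f'(y_n)^{-1}f(x_n),\\
z_{n+1}&=x_{n+1}-f'(y_n)^{-1}f(x_{n+1}),\qquad n=0,1,\dots,\\
y_{n+1}&=(x_{n+1}+z_{n+1})/2 .
\end{aligned}
$$

Ye, Li and Hou [12] obtained a convergence ball for (1.1) under the radius Lipschitz condition with $L$-average on $f'(x^*)^{-1}f''$. Further sufficient conditions were given by Argyros and Ren [2]. For analytic $f$, following Smale [7], put

$$
\gamma_k=\Big\|\frac{f'(x^*)^{-1}f^{(k)}(x^*)}{k!}\Big\|^{1/(k-1)},\qquad \gamma=\sup_{k\ge2}\gamma_k .
$$

The radius given by [12, Theorem 4.1 and Example 5.2] is

$$
(1.2)\qquad r_0=u_0/\gamma,
$$

where $u_0=0.1256\ldots$ is the least positive root of $6u^3-17u^2+10u-1$.

We ask how much larger than $r_0$ the true radius can be. For the Newton method, best possible radii were found by Traub and Woźniakowski [8] and by Wang [10]; see [9] for the Euler iteration. Optimality there means that some equation in the class attains the bound, which leaves open what happens for the other equations. Here we bound the convergence ball of (1.1) from above for *every* non-affine holomorphic equation in one complex variable. We assume only that the iterates exist and converge. They may leave the ball, and no rate is prescribed.

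For an iteration without memory, the successful starting points form an invariant plane set, and one has the Schwarz lemma and the normality criteria based on periodic points (see [3, Section 3]). The method (1.1), however, acts on pairs $(x,y)$, and the diagonal $y=x$ on which it starts is not invariant. Its basin in $\mathbb C^2$ may even contain a complex line, such as $x=0$ for $f(x)=e^x-1$. Nor does convergence of (1.1) on a ball imply convergence of the Newton method there (Example 5.1).

We work instead with the logarithm of $1-(x_{n+1}-x^*)/(x_n-x^*)$ as a function of $x_0$. If this function is large, it takes many values in $2\pi i\mathbb Z$. Each such point is a critical point of the corresponding function two steps later, which must therefore be much larger still. The ingredients are classical: Schottky's theorem [1], the interplay of omitted and multiple values due to Nevanlinna, Bloch and Valiron (see [3, Section 1.7]), and the maximal term of a power series from Wiman-Valiron theory [4].

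In Section 3 we show that the radius Lipschitz condition, with one universal $L$, is necessary for such equations. In Section 4 we deduce that the radius $R$ of a convergence ball satisfies $\gamma R\le C$, and that the best constants in $\gamma_kR\le C_k$ tend to $1$. For the first nonvanishing derivative of order $k\ge2$ we prove $\gamma_kR\le1$, and no smaller constant serves for all $k$. Section 5 compares these bounds with (1.2) and shows that the restriction to one complex variable cannot be removed.

We know of no earlier converse of this kind for a method with memory. The value of $C$ furnished by the proof is very large, and we do not determine the best one.

## 2. PRELIMINARIES

Except in Example 5.2, $f$ is holomorphic on an open set $U\subset\mathbb C$ and $x^*\in U$ is a simple zero of $f$. We write $\mathbf B(x,r)$ for the open ball, $\mathbf D=\mathbf B(0,1)$, and $M(h,\rho)=\max_{|t|\le\rho}|h(t)|$.

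**Definition 2.1.** $\mathbf B(x^*,R)$ is a *convergence ball* if, for each $x_0=y_0$ in it, all points $x_n,y_n$ of (1.1) lie in $U$, all $f'(y_n)$ are nonzero, and $x_n\to x^*$.

The next definition is that of [12], written for an open ball.

**Definition 2.2.** $f'(x^*)^{-1}f''$ satisfies the *radius Lipschitz condition with $L$-average* on $\mathbf B(x^*,R)$ if

$$
|f'(x^*)^{-1}(f''(x')-f''(x))|\le L(|x-x^*|+|x'-x|)-L(|x-x^*|)
$$

whenever $|x-x^*|+|x'-x|<R$.

Let $\mathcal K$ be the class of all functions $f(x)=x+\sum_{j\ge2}a_jx^j$, each with its own domain $U$, for which $\mathbf D$ is a convergence ball. The method commutes with affine changes of variable and is unchanged when $f$ is multiplied by a nonzero constant. Hence $\mathbf B(x^*,R)$, with $R<\infty$, is a convergence ball if and only if

$$
(2.1)\qquad x\longmapsto \frac{f(x^*+Rx)}{Rf'(x^*)}
$$

belongs to $\mathcal K$.

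Suppose that $f(0)=0$ and $f'(0)=1$. Put $\varphi(x)=f(x)/x$ and $\varphi(0)=1$. Then (1.1) gives

$$
(2.2)\qquad x_{n+1}=x_n\Big(1-\frac{\varphi(x_n)}{f'(y_n)}\Big),\qquad
z_{n+1}=x_{n+1}\Big(1-\frac{\varphi(x_{n+1})}{f'(y_n)}\Big),
$$

$$
(2.3)\qquad y_{n+1}=x_{n+1}\Big(1-\frac{\varphi(x_{n+1})}{2f'(y_n)}\Big).
$$

In particular, $x_n=0$ implies $y_n=0$.

**Lemma 2.1.** *Suppose that the disc $|x|\le\sigma$ lies in $U$ and that $|f'-1|\le\omega<1/3$ on it. Put $q=2\omega/(1-\omega)<1$. If $|x_n|,|y_n|\le\sigma$, then all later iterates exist and, for $i\ge n$,*

$$
|x_{i+1}|\le q|x_i|,\qquad |z_{i+1}|\le q|x_{i+1}|,\qquad |y_{i+1}|\le|x_{i+1}| .
$$

*Proof.* Since $\varphi(x)=\int_0^1f'(\tau x)\,d\tau$, we have $|\varphi-1|\le\omega$ on the disc. Thus $|1-\varphi(x)/f'(y)|\le q$ for all $x,y$ in it. The assertion follows from (2.2) by induction. ∎

For instance,

$$
(2.4)\qquad x+\frac{x^k}{4k}\in\mathcal K,\qquad k=2,3,\dots .
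$$

For $f\in\mathcal K$, the iterates are holomorphic functions of the starting point $t=x_0\in\mathbf D$, and they vanish at $t=0$.

**Lemma 2.2.** *Let $f\in\mathcal K$. There are holomorphic functions $\ell_n$ on $\mathbf D$ with $\ell_n(0)=0$ and*

$$
(2.5)\qquad e^{\ell_n}=\frac{\varphi(x_n)}{f'(y_n)},\qquad x_{n+1}=(1-e^{\ell_n})x_n .
$$

*Moreover,*

(i) *$x_n$, $y_n$ and $\ell_n$ tend to $0$ locally uniformly on $\mathbf D$;*

(ii) *if $e^{\ell_n(t)}=1$, then $\ell_{n+2}'(t)=0$.*

*Proof.* If $f(x_n(t))=0$, then $x_i(t)=x_n(t)$ for all $i\ge n$, so $x_n(t)=0$. Hence $\varphi(x_n)$ has no zeros in $\mathbf D$, and the logarithms $\ell_n$ exist.

Choose $\sigma$ as in Lemma 2.1 with $\omega=1/4$, and fix $t\in\mathbf D$. We claim that $|x_n(t)|,|y_n(t)|<\sigma$ for some $n$. This is clear if some $x_n(t)$ is zero. Otherwise, since $x_n(t)\to0$, there are infinitely many $n$ with $|x_{n+1}(t)|\le|x_n(t)|$. Along these indices,

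$$
\frac1{f'(y_n(t))}=\frac{1-x_{n+1}(t)/x_n(t)}{\varphi(x_n(t))}
$$

is bounded, so $y_{n+1}(t)\to0$ by (2.3). This proves the claim.

The same inequalities hold in a neighborhood of $t$, and Lemma 2.1 shows that $x_n,y_n\to0$ uniformly there. Consequently $e^{\ell_n}\to1$ uniformly on each disc $|t|\le\rho<1$. Since $\ell_n(0)=0$, the function $\ell_n$ is the principal logarithm of $e^{\ell_n}$ on that disc for large $n$. This proves (i).

If $e^{\ell_n(t)}=1$, then $x_{n+1}(t)=y_{n+1}(t)=0$, and so $e^{\ell_{n+1}(t)}=1$. Both factors of $x_{n+2}=(1-e^{\ell_{n+1}})x_{n+1}$ therefore vanish at $t$. Thus $x_{n+2}$ vanishes there to order at least two, and by (2.3) so does $y_{n+2}$. Differentiating the first identity in (2.5), with index $n+2$, gives (ii). ∎

We also need the leading Taylor terms of the iterates. Write $u\sim v$ if $u/v\to1$ as $t\to0$.

**Lemma 2.3.** *Let $f(x)=x+ax^k+O(x^{k+1})$ with $a\ne0$ and $k\ge2$. Then $x_n\sim\alpha_nt^{d_n}$ with $\alpha_n\ne0$, and $x_1\sim(k-1)at^k$. Furthermore,*

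(i) *if $k\ge3$, then $x_{n+1}\sim-(1-k2^{1-k})\,a\,x_n^k$ for $n\ge1$;*

(ii) *if $k=2$, then $x_2\sim2a^2x_1^2x_0$ and $x_{n+1}\sim a^2x_n^2x_{n-1}$ for $n\ge2$. In this case $d_n\le3^n$ and $|\alpha_n|\ge|a|^{d_n-1}$.*

*Proof.* By (2.2), $x_{n+1}=O(tx_n)$ and $z_{n+1}=O(tx_{n+1})$. Hence $y_n=x_n(\frac12+O(t))$ for $n\ge1$, while $y_0=t$. Substitution in (2.2) gives the formula for $x_1$ and assertion (i).

Let $k=2$ and $n\ge1$, and suppose that none of $x_0,\dots,x_n$ vanishes identically. Since $x_n=O(ty_{n-1})$, (2.2) gives $z_n\sim2ax_ny_{n-1}$. Therefore

$$
f'(y_n)-\varphi(x_n)=a(2y_n-x_n)+O(x_n^2)=az_n+O(x_n^2)\sim2a^2x_ny_{n-1}.
$$

Thus $x_{n+1}\sim2a^2x_n^2y_{n-1}$, which yields the two relations in (ii). They give $d_0=1$, $d_1=2$, $d_{n+1}=2d_n+d_{n-1}$, and the last two bounds follow by induction. ∎

Finally, we recall Schottky's theorem in the form of Ahlfors [1]. If $G$ is holomorphic on $\mathbf D$, omits the values $0$ and $1$, and $|G(0)|\le1$, then

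$$
(2.6)\qquad \log|G(t)|\le7\,\frac{1+|t|}{1-|t|},\qquad t\in\mathbf D .
$$

## 3. NECESSITY OF THE RADIUS LIPSCHITZ CONDITION

The first lemma limits the speed at which the functions $\ell_n$ can tend to zero. It is essential that the bound does not involve the size of the first nonzero coefficient $a_k$, which may be arbitrarily small.

**Lemma 3.1.** *Let $f\in\mathcal K$ and write $\ell_0(t)=\sum_{j\ge1}c_jt^j$. Suppose that $\Gamma\ge1$, that $|c_j|\le\Gamma^j$ for all $j$, and that $|c_m|=\Gamma^m$ for some $m\ge1$. Then*

$$
M(\ell_n,1/2)\ge\exp\big(-(504m^2)^{n+1}\big),\qquad n=0,1,\dots .
$$

*Proof.* Put $\eta=10^{-4}$, $\varepsilon=10^{-6}$ and $\lambda=\eta/\Gamma$. Replace $f(x)$ by $f(\lambda x)/\lambda$, keeping the notation. This replaces $\ell_n(t)$ by $\ell_n(\lambda t)$. Now $f$, the iterates and the $\ell_n$ are holomorphic near $\overline{\mathbf D}$, and

$$
|c_j|\le\eta^j,\qquad |c_m|=\eta^m .
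$$

Since $\lambda\le1/2$, it suffices to prove the stated bound for $M(\ell_n,1)$. We shall use the inequalities $|w|/2\le|e^w-1|\le2|w|$, valid for $|w|\le1/2$.

*Step 1: the maximal term.* On $\overline{\mathbf D}$ we have $|\ell_0(t)|\le2\eta|t|$. By (2.5),

$$
(3.1)\qquad e^{-\ell_0(t)}=\frac{f'(t)}{\varphi(t)}=1+\frac{t\varphi'(t)}{\varphi(t)} .
$$

Hence $|\log\varphi|\le4\eta$ and $|\log f'|\le6\eta$, for the branches vanishing at $0$. It follows that

$$
(3.2)\qquad |f'-1|\le12\eta<1/500\quad\text{on }\overline{\mathbf D}.
$$

In particular $|a_j|\le1$ for all $j$.

For $0<\sigma\le\varepsilon$, let $\mu(\sigma)=\max_{j\ge2}|a_j|\sigma^{j-1}$, and let $\nu(\sigma)$ be the largest index attaining this maximum. The function $\nu$ is nondecreasing. On $|t|\le\sigma/2$, both $|f'-1|$ and $|\varphi-1|$ are at most $\mu(\sigma)\sum_{j\ge2}j2^{1-j}=3\mu(\sigma)$. Since $\ell_0=\log\varphi-\log f'$, Cauchy's inequality gives

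$$
(\eta\sigma/2)^m\le M(\ell_0,\sigma/2)\le12\mu(\sigma).
$$

As $\sigma\le\eta/24$ and $\mu(\sigma)\le\sigma^{\nu(\sigma)-1}$, we obtain

$$
(3.3)\qquad \mu(\sigma)\ge\sigma^{2m},\qquad 2\le\nu(\sigma)\le2m+1 .
$$

*Step 2: a circle on which one term dominates.* Let $0<s\le\varepsilon$. By (3.3), $\nu$ takes the same value $k$ at two consecutive radii among $10^{-4i}s$, $i=0,\dots,2m$. Let $\sigma$ be their geometric mean, so that the two radii are $100\sigma$ and $\sigma/100$. Then

$$
(3.4)\qquad s\ge\sigma\ge10^{-8m}s\ge s^{3m}.
$$

Compare the $j$-th and $k$-th terms at radius $100\sigma$ if $j>k$, and at radius $\sigma/100$ if $j<k$. This gives $\mu(\sigma)=|a_k|\sigma^{k-1}$ and

$$
(3.5)\qquad |a_j|\sigma^{j-1}\le100^{-|j-k|}\mu(\sigma),\qquad j\ge2 .
$$

*Step 3: one iteration.* Put $T=12m^2$. We claim that, for $n\ge1$ and $0<s\le\varepsilon$,

$$
(3.6)\qquad M(x_n,1)\ge s\quad\Longrightarrow\quad |a_2|\ge s^T\ \text{ or }\ M(x_{n+1},1)\ge s^T .
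$$

Take $\sigma$ and $k$ from Step 2. If $k=2$, then $|a_2|\ge\mu(\sigma)\ge\sigma^{2m}\ge s^T$.

Suppose that $k\ge3$. Since $x_n(0)=0$ and $M(x_n,1)\ge\sigma$, there is $t\in\overline{\mathbf D}$ with $|x_n(t)|=\sigma$. At this point put $w=y_n/x_n$. Lemma 2.1 and (3.2) give $|w|\le0.51$. Thus $|jw^{j-1}|\le1.02$ for $j\ge2$, and $|jw^{j-1}|\le0.8$ for $j\ge3$. By (3.5),

$$
|f'(y_n)-\varphi(x_n)|
=\Big|\sum_{j\ge2}a_jx_n^{j-1}(jw^{j-1}-1)\Big|
\ge\Big(0.2-2.02\cdot\frac2{99}\Big)\mu(\sigma)\ge0.15\,\mu(\sigma).
$$

From (2.2) and (3.2)–(3.4) we get

$$
|x_{n+1}(t)|\ge\sigma\mu(\sigma)/10\ge\sigma^{2m+2}\ge\sigma^{4m}\ge s^T .
$$

This proves (3.6).

*Step 4: all iterations.* By (2.5), $M(x_1,1)\ge M(\ell_0,1)/2\ge\eta^m/2\ge\varepsilon^T$. By (3.6) and induction, for each $n\ge1$ either $M(x_n,1)\ge\varepsilon^{T^n}$ or $|a_2|\ge\varepsilon^{T^n}$. In the second case, Cauchy's inequality and Lemma 2.3(ii) give $M(x_n,1)\ge|\alpha_n|\ge|a_2|^{3^n}$. In both cases,

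$$
M(x_n,1)\ge\varepsilon^{(3T)^n}.
$$

By Lemma 2.1, $|x_n|\le1$ on $\overline{\mathbf D}$, so $M(1-e^{\ell_n},1)\ge M(x_{n+1},1)$. Hence, for $n\ge0$,

$$
M(\ell_n,1)\ge\tfrac12\varepsilon^{(36m^2)^{n+1}}
\ge\exp\big(-14(36m^2)^{n+1}\big)\ge\exp\big(-(504m^2)^{n+1}\big).\qquad∎
$$

The second lemma does not refer to the method (1.1).

**Lemma 3.2.** *Let $\ell_0,\ell_1,\dots$ be holomorphic on $\mathbf D$, vanish at $0$, and tend to $0$ locally uniformly. Suppose that $\ell'_{n+2}(t)=0$ whenever $e^{\ell_n(t)}=1$. Suppose also that, for some $N\ge1$,*

$$
(3.7)\qquad M(\ell_n,1/2)\ge\exp(-N^{n+1}),\qquad n=0,1,\dots .
$$

*Then*

$$
M(\ell_0,\rho)\le N^5\exp\frac{256}{1-\rho},\qquad \tfrac12\le\rho<1 .
$$

*Proof.* Define

$$
\delta_j=2^{-j}(1-\rho)/8,\qquad \rho_0=\rho,\qquad \rho_{j+1}=\rho_j+3\delta_j .
$$

Then $\delta_j\le1/16$ and $\sup_j\rho_j<1$. Put $b_j=\max\{0,\log M(\ell_{2j},\rho_j)\}$. By locally uniform convergence, $b_j=0$ for all large $j$.

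Let $Z_j$ be the number of distinct points of $\mathbf B(0,\rho_j+\delta_j)$ at which $e^{\ell_{2j}}=1$. The origin is one of them. The number is finite because $\ell_{2j}$ is nonconstant by (3.7).

We first bound $\ell_{2j}$ in terms of $Z_j$. On $\mathbf B(0,\rho_j+\delta_j)$, the function $\ell_{2j}$ takes at most $Z_j-1$ nonzero values in $2\pi i\mathbb Z$. It therefore omits $2\pi ip$ and $-2\pi iq$ for some integers $1\le p,q\le Z_j$. The function

$$
G=\frac{\ell_{2j}+2\pi iq}{2\pi i(p+q)}
$$

omits $0$ and $1$ on that ball, and $|G(0)|<1$. After rescaling, (2.6) gives $M(G,\rho_j)\le e^{14/\delta_j}$. Hence

$$
(3.8)\qquad M(\ell_{2j},\rho_j)\le6\pi Z_je^{14/\delta_j}\le Z_je^{15/\delta_j}.
$$

Next we bound $Z_j$ in terms of $\ell_{2j+2}$. Put $s=\rho_j+2\delta_j$. By Cauchy's inequality, $M(\ell'_{2j+2},s)\le e^{b_{j+1}}/\delta_j$. By hypothesis, $\ell'_{2j+2}$ vanishes at each of the $Z_j$ points counted above. For such a point $a$, and for $|t|\le1/2$, we have $|a|,|t|\le s-\delta_j$, and so

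$$
1-\Big|\frac{s(t-a)}{s^2-\bar at}\Big|^2
=\frac{(s^2-|t|^2)(s^2-|a|^2)}{|s^2-\bar at|^2}\ge\frac{\delta_j^2}{4}.
$$

Each of these Blaschke factors thus has modulus at most $e^{-\delta_j^2/8}$ on $|t|\le1/2$, and modulus $1$ on $|t|=s$. Divide $\ell'_{2j+2}$ by their product and apply the maximum principle. Together with (3.7), this gives

$$
\exp(-N^{2j+3})\le M(\ell_{2j+2},1/2)\le M(\ell'_{2j+2},1/2)
\le\delta_j^{-1}\exp\big(b_{j+1}-Z_j\delta_j^2/8\big).
$$

Therefore

$$
(3.9)\qquad
\begin{aligned}
Z_j&\le8\delta_j^{-2}\big(N^{2j+3}+\delta_j^{-1}+b_{j+1}\big)
\le8\delta_j^{-3}N^{2j+3}(2+b_{j+1})\\
&\le32\,\delta_j^{-3}N^{2j+3}e^{b_{j+1}/4}
\le e^{1/\delta_j}N^{2j+3}e^{b_{j+1}/4},
\end{aligned}
$$

where the last step uses $32u^3\le e^u$ for $u\ge16$.

Combining (3.8) and (3.9), we obtain

$$
b_j\le\frac{16}{\delta_j}+(2j+3)\log N+\frac{b_{j+1}}4 .
$$

Since $b_j=0$ for large $j$, iterating this inequality yields

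$$
b_0\le\sum_{j\ge0}4^{-j}\Big(\frac{16}{\delta_j}+(2j+3)\log N\Big)
=\frac{256}{1-\rho}+\frac{44}{9}\log N .
$$

As $44/9<5$, the lemma follows. ∎

We can now prove the main result.

**Theorem 3.1.** *The class $\mathcal K$ is uniformly bounded on each compact subset of $\mathbf D$. Moreover, there is a function $L_*$ on $[0,1)$, given by a power series with positive coefficients, with the following property.*

*Let $x^*$ be a simple zero of a holomorphic function $f$ of one complex variable, and let $\mathbf B(x^*,R)$, $R<\infty$, be a convergence ball of (1.1). Put $L(u)=R^{-1}L_*(u/R)$. Then*

$$
|f'(x^*)^{-1}f''(x^*)|\le L(0),
$$

*and $f'(x^*)^{-1}f''$ satisfies the radius Lipschitz condition with $L$-average on $\mathbf B(x^*,R)$.*

*Proof.* Fix $\rho\in[1/2,1)$ and let $f\in\mathcal K$. We show that $M(\ell_0,\rho^3)$ has a bound depending only on $\rho$. Write $\ell_0=\sum_jc_jt^j$ and put $\Gamma=\sup_j|c_j|^{1/j}$.

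If $\Gamma\le\rho^{-2}$, then $M(\ell_0,\rho^3)\le\rho/(1-\rho)$.

Suppose that $\Gamma>\rho^{-2}$. Since $\ell_0$ is holomorphic on $\mathbf D$, we have $\limsup_j|c_j|^{1/j}\le1<\Gamma$. Hence the supremum is attained at some index $m$. Lemmas 2.2 and 3.1 show that Lemma 3.2 applies with $N=504m^2$. Thus

$$
(3.10)\qquad \rho^{-m}\le|c_m|\rho^m\le M(\ell_0,\rho)\le(504m^2)^5\exp\frac{256}{1-\rho}.
$$

The left side is exponential in $m$ and the right side is polynomial in $m$. So $m$ is bounded in terms of $\rho$ alone, and then the last inequality of (3.10) bounds $M(\ell_0,\rho)$ in terms of $\rho$ alone.

The functions $\ell_0$ associated with $\mathcal K$ are therefore uniformly bounded on compact subsets of $\mathbf D$. By (3.1), which holds for every $f\in\mathcal K$,

$$
f(x)=x\exp\int_0^x\frac{e^{-\ell_0(t)}-1}{t}\,dt .
$$

The integrand is holomorphic, so the maximum principle bounds it uniformly on each disc $|t|\le\rho$. The first assertion follows.

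Now put

$$
A_k=\sup_{f\in\mathcal K}|a_k|,\qquad k\ge2 .
$$

By (2.4) and Cauchy's inequality, for each $\rho\in(0,1)$ there is $K(\rho)<\infty$ such that

$$
(3.11)\qquad \frac1{4k}\le A_k\le K(\rho)\rho^{-k},\qquad k\ge2 .
$$

Hence

$$
L_*(u)=\sum_{k\ge2}k(k-1)A_ku^{k-2}
$$

converges on $[0,1)$ and has positive coefficients. For $f\in\mathcal K$ we have $|f''(0)|\le L_*(0)$. The binomial theorem gives $|(x')^j-x^j|\le(|x|+|x'-x|)^j-|x|^j$. Summing over the Taylor series of $f''$, we get

$$
|f''(x')-f''(x)|\le L_*(|x|+|x'-x|)-L_*(|x|)
$$

whenever $|x|+|x'-x|<1$. The general case follows from (2.1). ∎

## 4. UPPER BOUNDS FOR THE CONVERGENCE BALL

Let $C_k$ be the supremum of $\gamma_kR$, taken over all holomorphic functions of one complex variable, all their simple zeros $x^*$, and all convergence balls $\mathbf B(x^*,R)$ of (1.1) with $R<\infty$.

**Theorem 4.1.** *Each $C_k$ is finite, and $\lim_{k\to\infty}C_k=1$. Hence $C=\sup_kC_k$ satisfies $1\le C<\infty$. For every holomorphic function of one complex variable and every simple zero $x^*$ with $\gamma>0$, each convergence ball $\mathbf B(x^*,R)$ of (1.1) satisfies*

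$$
R\le C/\gamma .
$$

*Proof.* The $k$-th Taylor coefficient of the function (2.1) has modulus $(\gamma_kR)^{k-1}$. Thus $C_k=A_k^{1/(k-1)}$. By (3.11), $C_k$ is finite and

$$
1\le\liminf_{k\to\infty}C_k\le\limsup_{k\to\infty}C_k\le1/\rho
$$

for every $\rho\in(0,1)$. Hence $C_k\to1$. Taking the supremum over $k$ in $\gamma_kR\le C_k$ gives $\gamma R\le C$ for finite $R$. This also excludes $R=\infty$, since a smaller concentric ball is again a convergence ball. ∎

For the first nonlinear term of $f$ the constant can be made explicit. The proof follows the growth of leading coefficients, as in Böttcher's treatment of superattracting fixed points (see [6, Section 9]).

**Theorem 4.2.** *Let $x^*$ be a simple zero of a holomorphic function $f$ of one complex variable, with $\gamma>0$. Let $k\ge2$ be the least index with $f^{(k)}(x^*)\ne0$. If $\mathbf B(x^*,R)$ is a convergence ball of (1.1), then $\gamma_kR\le\theta_k$, where*

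$$
\theta_2=2^{2\sqrt2-3}=0.8878\ldots,\qquad
\theta_k=\Big[(k-1)(1-k2^{1-k})^{1/(k-1)}\Big]^{-1/k}\quad(k\ge3).
$$

*In particular $\gamma_kR\le1$, and no constant smaller than $1$ is valid for all $k$.*

*Proof.* We may assume that $R<\infty$ and, by (2.1), that $f\in\mathcal K$ and $R=1$. Use the notation of Lemma 2.3 and fix $\rho\in(0,1)$. By Cauchy's inequality and Lemma 2.2(i),

$$
\xi_n:=|\alpha_n|\rho^{d_n}\le M(x_n,\rho)\longrightarrow0 .
$$

Let $k=2$ and put $v_n=\log(|a|\xi_n)$. By Lemma 2.3,

$$
v_0=\log(|a|\rho),\qquad v_1=2v_0,\qquad v_2=5v_0+\log2,\qquad v_{n+1}=2v_n+v_{n-1}\quad(n\ge2).
$$

Consequently, for $n\ge1$,

$$
v_{n+1}+(\sqrt2-1)v_n=(1+\sqrt2)^{n-1}\big[(3+2\sqrt2)v_0+\log2\big].
$$

Since $v_n\to-\infty$, the bracket is negative. That is, $|a|\rho<2^{2\sqrt2-3}$.

Let $k\ge3$, and put $\kappa=1-k2^{1-k}$ and $b=(\kappa|a|)^{1/(k-1)}$. By Lemma 2.3, $b\xi_{n+1}=(b\xi_n)^k$ for $n\ge1$. Since $\xi_n\to0$, we must have

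$$
1>b\xi_1=(k-1)\kappa^{1/(k-1)}(\gamma_k\rho)^k .
$$

Letting $\rho\to1$ gives $\gamma_kR\le\theta_k$ in both cases.

For $k\ge3$ we have $\kappa\ge1/4$, so $\kappa^{1/(k-1)}\ge1/2$ and $\theta_k\le1$. Finally, the functions (2.4), with $R=1$, have $\gamma_kR=(4k)^{-1/(k-1)}\to1$. ∎

## 5. COROLLARY AND EXAMPLES

We first compare the true radius with the radius (1.2) of Ye, Li and Hou.

**Corollary 5.1.** *Let $f$ be a non-affine entire function with a simple zero $x^*$, and let $R_{\max}$ be the radius of the largest convergence ball of (1.1) about $x^*$. Then*

$$
r_0\le R_{\max}\le8C\,r_0 .
$$

*If the supremum defining $\gamma$ is attained at the first nonvanishing derivative of order at least two, then*

$$
R_{\max}/r_0\le1/u_0=7.95\ldots,
$$

*and this bound is best possible among such functions.*

*Proof.* The lower bound is that of [12]. It also follows from Lemma 2.1, since $|f'(x)/f'(x^*)-1|\le(1-u_0)^{-2}-1<1/3$ for $|x-x^*|\le r_0$. The upper bounds are Theorems 4.1 and 4.2. For the functions (2.4) we have $R_{\max}\ge1$ and $\gamma=\gamma_k\to1$, so $R_{\max}/r_0\to1/u_0$. ∎

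If $x_1$ were required to stay in the ball, the Schwarz lemma applied to $x_1$ would already bound $\ell_0$. The next example shows that Definition 2.1 forces neither this nor the convergence of the Newton method.

**Example 5.1.** Let $k$ be odd and large, and let

$$
f(x)=x-\frac{x^k}{2k-2}.
$$

For $|t|\le1$ write $f'(t)=1-\zeta$, so that $|\zeta|\le k/(2k-2)$. Then

$$
x_1=-\frac{t^k}{2(1-\zeta)},\qquad |x_1|\le\frac{k-1}{k-2},
$$

with equality at $t=1$. Thus $|x_1|^{k-1}$ is bounded independently of $k$, and $\varphi(x_1)=1+O(1/k)$, uniformly in $t$. By (2.3),

$$
y_1=x_1\Big(\frac{1-2\zeta}{2(1-\zeta)}+O(1/k)\Big).
$$

The fraction maps $|\zeta|\le1/2$ onto the disc with center $1/3$ and radius $1/3$. Hence $|y_1|\le3/4$ for large $k$, and $f'(y_1)=1+O(1/k)$. By (2.2) and (2.3), $x_2$ and $y_2$ are $O(1/k)$. Lemma 2.1 with $\sigma=1/2$ now shows that $f\in\mathcal K$.

However, $x_1\notin\mathbf D$ for $t\in\mathbf D$ close to $1$. Moreover, if $t\in(0,1)$ satisfies $t^{k-1}=(2k-2)/(2k-1)$, then $x_1=-t$. Since $f$ is odd, $\{t,-t\}$ is a cycle of the Newton method inside $\mathbf D$.

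**Example 5.2.** Let $E$ be a nonzero Banach space other than the one-dimensional complex space. We give an analytic map $f:E\to E$ with $f(0)=0$, $f'(0)=I$ and $f''(0)\ne0$ for which (1.1) converges to $0$ from every point. Thus the necessity assertion of Theorem 3.1 and the bounds of Section 4 fail in $E$.

Suppose that $E$ is real. Choose $e\in E$ and a bounded linear functional $\psi$ with $\psi(e)=1$, and put

$$
f(x)=x+\tfrac14\big(1-\cos\psi(x)\big)e .
$$

In the decomposition $E=\mathbb Re\oplus\ker\psi$, the second component of $f$ is the identity, and it is solved in one step. The first component is $s+(1-\cos s)/4$, whose derivative lies in $[3/4,5/4]$ on $\mathbb R$. The proof of Lemma 2.1 applies on the real line and gives convergence from every point.

Suppose that $E$ is complex and $\dim E\ge2$. Choose $e\ne0$ and a nonzero bounded linear functional $\psi$ with $\psi(e)=0$, and put

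$$
f(x)=x+\psi(x)^2e .
$$

Then $f'(y)^{-1}v=v-2\psi(y)\psi(v)e$, so $\psi(x_1)=\psi(z_1)=\psi(y_1)=0$. Hence $f'(y_1)=I$ and $f(x_1)=x_1$, which gives $x_2=0$.

**Remark 5.1.** We have shown that $C_2\le2^{2\sqrt2-3}<1$ and that $C_k\to1$. We do not know whether $C_k\le1$ for all $k$, that is, whether Theorem 4.1 holds with $C=1$.

## REFERENCES

1. L. V. Ahlfors, An extension of Schwarz's lemma, *Trans. Amer. Math. Soc.*, **43** (1938), 359-364.

2. I. K. Argyros and H. Ren, On the convergence of efficient King-Werner-type methods of order $1+\sqrt2$, *J. Comput. Appl. Math.*, **285** (2015), 169-180.

3. W. Bergweiler, Bloch's principle, *Comput. Methods Funct. Theory*, **6** (2006), 77-108.

4. W. K. Hayman, The local growth of power series: a survey of the Wiman-Valiron method, *Canad. Math. Bull.*, **17** (1974), 317-358.

5. R. F. King, Tangent methods for nonlinear equations, *Numer. Math.*, **18** (1972), 298-304.

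6. J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, Princeton, 2006.

7. S. Smale, Newton's method estimates from data at one point, in: *The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics*, R. Ewing, K. Gross and C. Martin eds., Springer, New York, 1986, 185-196.

8. J. F. Traub and H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. Assoc. Comput. Mach.*, **26** (1979), 250-258.

9. H. Y. Wang, C. Li and X. H. Wang, On the relationship between the convergence ball of the Euler iteration in Banach spaces and its dynamical behavior on Riemann spheres, *Science in China (Ser. A)*, **46** (2003), 376-382.

10. X. H. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.*, **20** (2000), 123-134.

11. W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, *Numer. Math.*, **32** (1979), 333-342.

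12. X. Ye, C. Li and L. Hou, Convergence criterion and convergence ball of the King-Werner method under the radius Lipschitz condition, *Taiwanese J. Math.*, **11** (2007), 239-253.
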